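# On Convergence of the Stochastic Branch and Bound Method on a Finite Set

Claude

*Autonomous unpublished manuscript*

## Foreword

The stochastic branch and bound method of Norkin, Ermoliev and Ruszczyński minimizes an expectation over a finite set, using statistical estimates of lower and upper bounds. Suppose that the bounds are exact on singletons, that the estimates converge almost surely, and that every subset which stays on the list is observed indefinitely. Their theorem says that, with probability one, the record sets are eventually optimal singletons and the approximate solutions are eventually optimal. Here an approximate solution is the feasible point at which the selected upper bound is evaluated.

This note gives a shorter proof. After finitely many iterations, every selection made with the estimates is also a correct selection for the exact bounds. Both assertions then follow from a single chain of inequalities.

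## 1 Introduction

The goal of this note is to simplify the proof of the main result of Norkin, Ermoliev and Ruszczyński [5, Theorem 3.1]. That result establishes almost sure convergence of stochastic branch and bound on a finite set, when the bound estimates are consistent and no surviving subset ceases to be observed.

The idea can be seen with two actions. If the first has a larger expected cost than the second, then almost surely convergent estimates will favor it only finitely often. With finitely many actions there are finitely many pairs, so a last wrong comparison exists.

In branch and bound the objects compared are subsets, and the list of subsets depends on past observations. This dependence is harmless, because all the lists are drawn from one finite collection. There is still a last wrong comparison, and what happens afterwards is a deterministic question.

The journal version of [5] is [6]. The method was extended to global optimization in [7], applied to scheduling in [2], and adapted to simulation optimization in [9]. Finite-time guarantees for related algorithms, under further assumptions, are studied in [1] and [8].

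The two ingredients of our proof are known. That empirical minimizers over a fixed finite set are eventually true minimizers is a basic fact of sample average approximation; see Kleywegt, Shapiro and Homem-de-Mello [3]. That a solved subproblem with the least lower bound is optimal is the classical stopping test of branch and bound; see Lawler and Wood [4]. Our contribution is the observation that the first fact, applied to the bounds, reduces the whole theorem to the second. No outside result is used in the proof.

Section 2 fixes the problem. Section 3 describes the method and proves the theorem. Section 4 compares the argument with the original one, and section 5 concludes.

## 2 The model of discrete stochastic optimization

Let $X$ be a finite set and $D$ a constraint set with $X\cap D\neq\emptyset$. The problem is

$$\min_{x\in X\cap D}\ [\,F(x)=\mathbf E f(x,\theta)\,], \tag{2.1}$$

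where the expectations are finite. Write $F^*$ for its optimal value and $X^*$ for its solution set. For $A\subset X$ put

$$F^*(A)=\min_{x\in A\cap D}F(x),$$

with $F^*(A)=+\infty$ when $A\cap D=\emptyset$.

## 3 Stochastic branch and bound method

### 3.1 Outline of the method

The method keeps a list of subsets of $X$ and repeatedly splits the one whose estimated lower bound is least. As in [5], there is one assumption on the bounds and one on their estimates.

**(A1)** Every nonempty $A\subset X$ has bounds

$$L(A)\le F^*(A)\le U(A),$$

and both are equalities when $A$ is a singleton. If $A$ meets $D$, the bounds are finite and $U(A)=F(x(A))$ for a point $x(A)\in A\cap D$. Sets that miss $D$ can be recognized, and for them $L(A)=U(A)=+\infty$.

**(A2)** On a common probability space, every nonempty $A\subset X$ has random estimates $\xi^l(A)$ and $\eta^m(A)$, $l,m=1,2,\dots$, such that

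$$\lim_{l\to\infty}\xi^l(A)=L(A),\qquad \lim_{m\to\infty}\eta^m(A)=U(A)\qquad\text{a.s.}$$

### 3.2 The algorithm

We number the iterations so that $\mathcal P_k$ is the list from which the $k$th selection is made.

**Initialization.** Start from $\mathcal P_1=\{X\}$ and repeat the next three steps for $k=1,2,\dots$

**Bound estimation.** For each $A\in\mathcal P_k$ choose indices $l_k(A)$ and $m_k(A)$, and put

$$\xi_k(A)=\xi^{l_k(A)}(A),\qquad \eta_k(A)=\eta^{m_k(A)}(A).$$

**Partitioning.** Choose

$$Y^k\in\operatorname*{argmin}_{A\in\mathcal P_k}\xi_k(A),\qquad X^k\in\operatorname*{argmin}_{A\in\mathcal P_k}\eta_k(A).$$

Call $Y^k$ the *record set* and $x^k=x(X^k)$ the *approximate solution*. Unless $Y^k$ is a singleton, replace it on the list by two or more disjoint nonempty sets with union $Y^k$.

**Deletion.** Discard the sets that miss $D$. The remaining list is $\mathcal P_{k+1}$.

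The indices, the splits and the breaking of ties may be random and may depend on the observations in any way.

The algorithm in [5] is printed with just $x^k\in X^k$. The proof there, however, takes $x^k$ to be a feasible point whose value is the upper bound, in agreement with section 4.1 of that paper. We have made this convention explicit. The remark below shows that it cannot be dropped.

### 3.3 Convergence

**Theorem 3.1** (Norkin, Ermoliev and Ruszczyński). *Let (A1) and (A2) hold. Suppose that, with probability one, every set $A$ that belongs to $\mathcal P_k$ for infinitely many $k$ satisfies*

$$l_k(A)\to\infty,\qquad m_k(A)\to\infty \tag{3.1}$$

*along those $k$. Then almost surely there is a $k_0$ such that, for every $k\ge k_0$,*

*(i) $Y^k$ is a singleton contained in $X^*$;*

*(ii) $x^k\in X^*$.*

**Proof.** Since $X$ has finitely many subsets, almost every outcome satisfies all the limits in (A2) and (3.1). Fix such an outcome.

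If $L(A)>L(B)$, there are only finitely many $k$ with $Y^k=A$ and $B\in\mathcal P_k$. Otherwise the inequalities $\xi_k(A)\le\xi_k(B)$ at those $k$ would give $L(A)\le L(B)$ in the limit. There are finitely many pairs $(A,B)$, so $Y^k$ minimizes $L$ over $\mathcal P_k$ for all large $k$. The same argument, with $\eta$ and $U$, shows that $X^k$ minimizes $U$ over $\mathcal P_k$ for all large $k$.

At most $|X|-1$ splits can occur, so $Y^k$ is also a singleton for all large $k$. Hence, by (A1), for all large $k$,

$$F^*\le F(x^k)=\min_{A\in\mathcal P_k}U(A)\le U(Y^k)=L(Y^k)=\min_{A\in\mathcal P_k}L(A)\le F^*. \tag{3.2}$$

The last inequality holds because feasible points are never deleted, so some member of $\mathcal P_k$ contains an optimal point. Thus all terms of (3.2) are equal. In particular $F^*(Y^k)=L(Y^k)=F^*$, which is (i), and $F(x^k)=F^*$, which is (ii). ∎

The timing of deletion is immaterial. If sets that miss $D$ are still on the list when the selection is made, the same proof applies with limits in $\mathbb R\cup\{+\infty\}$.

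It remains to justify the convention on $x^k$.

**Remark.** *Omit from (A1) all mention of the points $x(A)$, and keep the other hypotheses. Then almost surely, for all large $k$, assertion (i) holds, $U(X^k)=F^*$, and $X^k$ contains an optimal point. However, (ii) can fail if $x^k$ is an arbitrary point of $X^k$, even if it is required to satisfy one of the two conditions $x^k\in D$ and $F(x^k)=U(X^k)$.*

**Proof.** For the first claim, begin the chain (3.2) with

$$F^*\le F^*(X^k)\le U(X^k)=\min_{A\in\mathcal P_k}U(A).$$

For the second, take $X=D=\{1,2,3\}$ with $F(1)=F(2)=0$ and $F(3)=1$. Let $L(A)=U(A)=F^*(A)$ and $l_k=m_k=k$, and split $X$ into $\{1\}$ and $\{2,3\}$. Let all estimates be exact except

$$\xi^l(\{2,3\})=1/l,\qquad \eta^m(\{1\})=1/m.$$

Then $Y^k=\{1\}$ and $X^k=\{2,3\}$ for every $k\ge2$. The point $3\in X^k$ is feasible but not optimal.

If instead $D=\{1,2\}$ and $F(3)=0$, the run is the same. Now $F(3)=U(X^k)$, but the point $3$ is infeasible. ∎

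## 4 Comparison with the original proof

The proof in [5] is already elementary, and three of its observations are kept here. Splitting stops, one may pass to the limit in a selection inequality, and $X^k$ should be compared with $Y^k$.

That proof proceeds in four stages.

1. It passes to a final partition $\mathcal P_\infty$, after a time $k_1$.
2. It introduces recurrent record sets and a time $k_2$, and takes a limit to obtain (i).
3. It uses (i) to show that $\eta_k(Y^k)\to F^*$, and deduces that $\limsup_k\eta_k(X^k)\le F^*$.
4. It introduces recurrent sets $X^k$, recurrent points $x^k$ and a time $k_3$, and takes another limit to obtain (ii).

The proof in section 3.3 has one limit argument, about a fixed pair of sets, which serves for $L$ and $U$ alike. It needs no final partition and no classification of sets or points as recurrent. Stage 3, the only one that follows estimates along a varying sequence of sets, disappears entirely. Assertion (ii) no longer needs a separate deduction from (i), since both are read off from (3.2).

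This comparison is with the text of [5]; the text of the journal version [6] was not available to us. We know of no other proof of the theorem as short as the one above.

## 5 Conclusions

On a finite set, the probabilistic and deterministic parts of the convergence theorem can be separated. Assumption (A2) and condition (3.1) serve only to make the selections eventually correct for the exact bounds. Assumption (A1) then turns a singleton record set into a certificate of optimality, both for itself and for the approximate solution.

Like the original proof, this one gives no bound on $k_0$. Such a bound would require assumptions on how fast the estimates converge and how often each subset is observed.
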